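# Independent Learning in Nonparametric Games: Beyond Online Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when independent learners with infinitely many actions can achieve low regret against one another. Existing guarantees assume that each player could also achieve low regret against an adversary. We prove two results.

- For every $\epsilon>0$, a single algorithm has asymptotic average swap regret at most $\epsilon$ in self-play, in every game that contains no copy of "guess the larger number." No dimension bound or topological assumption is needed, and bandit feedback suffices for countable action sets. This addresses a question of Daskalakis and Golowich, and the condition cannot be dropped.
- For games played with a hypothesis class $\mathcal H$, average regret $\epsilon$ is achievable for every $\epsilon>0$ if and only if $\mathcal H$ has no infinite sequence of thresholds. Average regret tending to zero is achievable if and only if $\mathcal H$ is online learnable. These conditions differ, so there is no doubling trick for independent learners.

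The main tools are a learner that refines its own time scale recursively, and a compactness argument showing that such learners cannot make each other refine indefinitely.

## 1 Introduction

The usual route to equilibrium in a large game passes through adversarial online learning. Each player runs an algorithm that has low regret against every opponent, and the empirical distribution of play then approaches equilibrium. For nonparametric games this route is available when the Littlestone or sequential fat-shattering dimension is finite [RST15, DG22, DDFG24].

Equilibria exist more widely. In "guess the larger number" (GTLN), two players name integers and the larger one wins. A win-lose zero-sum game and all of its subgames satisfy the minimax theorem exactly when no subgame is GTLN [HLM21, Hol23]. Finite Littlestone dimension excludes long finite pieces of GTLN, whereas this condition excludes only the infinite game. Daskalakis and Golowich [DG22, Section 1.1] asked whether their results on independent learning extend in some form to this larger family.

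In such games an adversary may be able to force linear regret, so any positive answer must use the fact that the opponents are learners too. This raises the following question.

$$\textit{Is online learnability necessary for learning in games? If not, what replaces it?}\tag{$\star$}$$

### 1.1 Model and overview of results

A game has $K$ players, nonempty action sets $\mathcal F_1,\dots,\mathcal F_K$, and losses $\ell_k:\prod_j\mathcal F_j\to[0,1]$. The players do not know the losses in advance. In round $t$, each player $k$ draws an action $a_k^t$. Under *full feedback* she then sees the function $f\mapsto\ell_k(f,a^t_{-k})$. Under *bandit feedback* she sees only the number $\ell_k(a^t)$. Her swap regret is

$$\mathrm{Swap}_k(T)=\sup_{\phi:\mathcal F_k\to\mathcal F_k}\ \sum_{t\le T}\big(\ell_k(a^t)-\ell_k(\phi(a_k^t),a_{-k}^t)\big).$$

Her regret $\mathrm{Reg}_k(T)$ is the same supremum over constant maps $\phi$. Dynamics are *$\epsilon$-consistent* in a game if almost surely $\limsup_T\mathrm{Reg}_k(T)/T\le\epsilon$ for all $k$.

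**Definition 1.1.** A function $\ell:\mathcal F\times\mathcal B\to[0,1]$ *contains GTLN* if there are infinite sequences $(f_i)$ and $(b_j)$, a number $\theta$, and a gap $\beta>0$ such that

$$\ell(f_i,b_j)\le\theta\ \text{ for } i>j,\qquad \ell(f_i,b_j)\ge\theta+\beta\ \text{ for } i\le j.\tag{1}$$

A game is *GTLN-free* if no $\ell_k$, viewed as a function on $\mathcal F_k\times\mathcal F_{-k}$, contains GTLN.

In the zero-sum game on the sequences in (1), the two regrets add up to at least $\beta T$, whatever the players do.

**Learning in every GTLN-free game.** Our main result shows that excluding this one example is enough.

**Theorem 1.1** (Informal version of Theorem 5.3). *For every $\epsilon>0$ there is an algorithm, whose only input is the player's own action set, with the following property. If all players in a GTLN-free game use it, then almost surely $\limsup_T\mathrm{Swap}_k(T)/T\le\epsilon$ for every $k$. This holds with full feedback for arbitrary action sets, and with bandit feedback for countable ones.*

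The empirical distribution of play is therefore eventually a $2\epsilon$-correlated equilibrium. The theorem also applies in the mixed-strategy model of [DG22], since point masses are legal moves there. With full feedback, a best-response oracle suffices to implement the algorithm (Remark 5.4).

**A characterization.** Fix a class $\mathcal H\subset[0,1]^{\mathcal X}$. An *$\mathcal H$-game* has any finite number of players, action sets $\mathcal F_k\subset\mathcal H$, and losses

$$\ell_k(f,a_{-k})=\mathbb E_{(x,y)\sim P_k(a_{-k})}|f(x)-y|.$$

Here each $P_k(a_{-k})$ is a countably supported distribution on $\mathcal X\times[0,1]$. Thus every player chooses a predictor, and the other players determine her data.

We say that $\mathcal H$ has *infinitely many thresholds* if $(f,x)\mapsto f(x)$ or $(f,x)\mapsto1-f(x)$ contains GTLN. We call $\mathcal H$ *online learnable* if its sequential fat-shattering dimension is finite at every scale.

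**Theorem 1.2.** *Under full feedback, the following hold for every class $\mathcal H$.*

*(a) For every $\epsilon>0$ some dynamics are $\epsilon$-consistent in all $\mathcal H$-games if and only if $\mathcal H$ does not have infinitely many thresholds.*

*(b) Some dynamics are $0$-consistent in all $\mathcal H$-games if and only if $\mathcal H$ is online learnable.*

The negative statements allow the algorithms to know $\mathcal H$, $K$, their indices and all action sets, and to share randomness. The one in (b) is proved for the feedback defined above, which comes from realized actions.

The two conditions are different. Consider the indicators of finite sets $A\subset\mathbb N$ with $|A|\le\min A$. This class has infinite VC dimension. It does not have infinitely many thresholds, since its sets are finite and those containing a given point have bounded size. For linear prediction with the unit ball of a Banach space, James's theorems [Jam64, Jam72] identify the condition in (a) as reflexivity and the condition in (b) as superreflexivity.

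It follows that Theorem 1.1 is false for $\epsilon=0$. Its waiting time must also depend on the game (Lemma 6.1), so there is no uniform rate of the kind proved in [DG22]. The obstacle to $\epsilon=0$ is that the players cannot agree on when to raise their accuracy. An occasional public bit removes it (Proposition 6.2).

### 1.2 Related work

**Learning in games.** In finite games, self-play reduces regret from order $\sqrt T$ to polylogarithmic [DFG21] and even constant [LFO26, ALM26]. For infinite games, [SL07] treats compact action sets with continuous payoffs, and [DG22] treats finite Littlestone dimension. In all these settings sublinear regret is already possible against an adversary.

Approximate consistency goes back to [FL95]. A gap between approximate and exact convergence is known for finite-memory learning of Nash equilibria in finite games [Bab12].

**Equilibria of infinite games.** The minimax theorem for GTLN-free win-lose games was proved in [HLM21] under finite VC dimension, and in general by Holzman [Hol23]. A real-valued version of the former appears in [DG22]. These results do not give learning dynamics.

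The closest algorithmic work is [AAD+23]. It analyzes oracle-based online learners and centralized variants of the double oracle method [MGB03], assuming finite threshold dimension.

**Borrowed tools.** The idea that a long run of best responses exhibits thresholds is from [HLM21, AAD+23]. We pass from external to swap regret by the tree reduction of [DDFG24, PR24], applied to intervals of adaptive length. Lemma 2.2 is a variant of Pták's lemma [Ptá63]. Lemma 6.1 hides a chain that can be discovered only one link at a time, as in oracle lower bounds for optimization [NY83].

## 2 Preliminaries

Losses are extended to distributions by taking expectations. Hedge, run on $n$ experts for $m$ steps with losses in $[0,1]$, has average regret at most $\sqrt{\ln n/(2m)}$ [CL06].

A class $\mathcal H$ *$\eta$-shatters a tree of depth $d$* if there are points $x_i(\sigma_{<i})$ and numbers $s_i(\sigma_{<i})\in[0,1]$ with the following property: for each $\sigma\in\{\pm1\}^d$, some $f\in\mathcal H$ satisfies $\sigma_i(f(x_i)-s_i)\ge\eta/2$ for all $i\le d$. The supremum of such $d$ is $\mathrm{sfat}_\eta(\mathcal H)$.

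**Definition 2.1.** An *$\alpha$-ladder* for $\ell:\mathcal F\times\mathcal B\to[0,1]$ is a finite or infinite sequence $f_1,P_1,f_2,P_2,\dots$ of actions and countably supported distributions on $\mathcal B$ such that

$$\ell(f_n,P_j)\le\ell(f_i,P_j)-\alpha\qquad\text{whenever } i\le j<n.$$

**Lemma 2.1.** *If $\mathcal H$ is online learnable, then for each $\alpha>0$ the $\alpha$-ladders for the loss $|f(x)-y|$ have bounded length.*

*Proof.* The absolute-loss class has finite sequential fat-shattering dimension at all scales [DG22, Lemma A.6]. For such a class and any fixed $\beta$, finite sequences satisfying (1) have bounded length, even when the $b_j$ are distributions [AAD+23, Theorem 2.3]. In a ladder, at least a $1/\lceil2/\alpha\rceil$ fraction of the numbers $\min_{i\le j}\ell(f_i,P_j)$ lie in one interval of length $\alpha/2$. The corresponding indices satisfy (1) with $\beta=\alpha/2$. ∎

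**Lemma 2.2.** *If $\ell$ has an infinite $\alpha$-ladder for some $\alpha>0$, then $\ell$ contains GTLN.*

*Proof.* Let $\mathcal B_0$ be the countable union of the supports of the $P_j$. After passing to a subsequence, $\ell(f_i,\cdot)$ converges pointwise on $\mathcal B_0$ to a function $g$. Letting $n\to\infty$ in the ladder inequality gives $\mathbb E_{b\sim P_j}[\ell(f_i,b)-g(b)]\ge\alpha$ for $i\le j$. Hence the sets

$$Z_i=\{b\in\mathcal B_0:\ell(f_i,b)\ge g(b)+\alpha/2\}$$

satisfy $P_j(Z_i)\ge\alpha/2$ for $i\le j$.

Push $P_j$ forward to the compact space $\{0,1\}^{\mathbb N}$ by the map $b\mapsto(\mathbf 1[b\in Z_i])_i$, and let $Q$ be a subsequential weak limit. Each coordinate equals $1$ with $Q$-probability at least $\alpha/2$. By Fatou's lemma, infinitely many coordinates equal $1$ with positive probability. Also, $Q$ is supported on the closure of the image of $\mathcal B_0$. So there is an infinite set $M$ such that any finitely many of the sets $Z_i$, $i\in M$, have a common point.

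Alternately choose $i_u\in M$ and $b_u\in Z_{i_1}\cap\dots\cap Z_{i_u}$, taking $i_u$ large enough that $\ell(f_{i_u},b_v)\le g(b_v)+\alpha/8$ for all $v<u$. Pass to a subsequence on which the values $g(b_v)$ lie in an interval of length $\alpha/8$. This gives (1) with $\beta=\alpha/4$. ∎

## 3 Overview of techniques

**A learner that refines its time scale.** The learner splits an interval of time into stages and runs Hedge on a finite pool of actions. Before each stage, she looks for an action that has beaten the whole pool by a margin so far. If she finds one, she adds it to the pool and treats that stage recursively.

A recursive call only searches among actions that also meet the conditions imposed by all calls above it. The stack of calls is therefore a ladder. The regret bound follows by considering the last stage at which a given comparator was not ahead of the pool.

**Compactness in self-play.** GTLN-freeness rules out an infinite stack. It does not rule out stacks that grow deeper from one epoch to the next, and an adversary can cause exactly this.

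In self-play, however, the opponents use finite pools. Each search then depends on losses from a compact set. Because searches prefer old actions, only finitely many answers to it ever occur. König's lemma turns unbounded depth into an infinite ladder.

**Why the regret cannot vanish.** Add a player whose loss ignores everyone else and has no minimizer. For vanishing regret she must keep moving to new actions, on a schedule that the others cannot affect. We let each move expose the others to a new game, which takes longer to learn than her schedule allows.

## 4 A learner that refines its time scale

We describe one player, with action set $\mathcal F$ and a fixed default action $g_1$. Assume $\epsilon\le1$, let $\alpha\le\epsilon/6$ be a power of $1/2$, and set

$$D=1/\alpha,\qquad m_n=2^n/\alpha^2.$$

Time is divided into epochs. Epoch $r$ has $N=N_r$ rounds, where $N_r$ is the least power of two that is at least $r^4$.

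### 4.1 The algorithm

In round $t$ the algorithm specifies a finitely supported distribution $\mu^t$. It also keeps an ordered *list* of actions, which persists across epochs and changes only by appending. For each interval $J$ of past rounds in the epoch, it has a loss estimate $\hat L_J$ defined on a set $\mathcal F^r\subset\mathcal F$.

- **Full feedback.** The player samples from $\mu^t$. We set $\mathcal F^r=\mathcal F$, and $\hat L_J$ is the average of the loss functions observed during $J$. The list initially contains only $g_1$.
- **Bandit feedback.** Enumerate $\mathcal F=\{g_1,g_2,\dots\}$. Both the list and $\mathcal F^r$ consist of the first $\lceil N^{1/8}\rceil$ actions, or all actions if there are fewer. With probability $N^{-1/8}$ the player explores a uniform element of $\mathcal F^r$, and otherwise she samples from $\mu^t$. The one-round estimate for $f$ is the observed loss times $N^{1/8}|\mathcal F^r|$ if $f$ was explored, and $0$ otherwise. Its average over $J$, clipped to $[0,1]$, is $\hat L_J(f)$.

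> **Search**$(f_{1:n};J_{1:n})$. Let $\hat V(f)=\max_{i\le j\le n}\big(\hat L_{J_j}(f)-\hat L_{J_j}(f_i)\big)$.
>
> 1. (Full feedback only.) If $\inf\hat V\le-5\alpha/2$, append to the list an action with $\hat V\le-2\alpha$, chosen by a fixed rule.
> 2. If some listed action has $\hat V\le-2\alpha$, return the *earliest* listed action with $\hat V\le-\alpha$. Otherwise return $\bot$.

The next procedure has a *level* $d\le D$ and a *depth* $n\ge1$.

> **Refine**$(d,I;f_{1:n};J_{1:n-1})$. Split $I$ into $m_n$ equal consecutive *stages*. For each stage $S$, in order:
>
> 1. If $S$ is the first stage, set $f_{n+1}=\bot$. Otherwise let $J_n$ be the union of the earlier stages, and set $f_{n+1}=$ Search$(f_{1:n};J_{1:n})$.
> 2. If $f_{n+1}\ne\bot$, run Refine$(d,S;f_{1:n+1};J_{1:n})$.
> 3. If $f_{n+1}=\bot$, split $S$ into $m_n$ equal *level-$d$ steps* and start a new copy of Hedge on $f_1,\dots,f_n$. For each step $U$, in order:
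>    - let $\mu_U$ be the current distribution of Hedge;
>    - if $d<D$, run Refine$(d+1,U;g_1)$, and otherwise play the rounds of $U$;
>    - update Hedge with $\hat L_U$.

In each epoch $I$ the player runs Refine$(1,I;g_1)$. A round $t$ lies in one step of each level, and $\mu^t$ is the average of the $D$ corresponding distributions $\mu_U$.

If an interval has too few rounds for a required split, the player *stalls*: for the rest of the epoch she makes no searches and sets $\mu^t=\delta_{g_1}$.

### 4.2 Regret within an epoch

Let $L^t:\mathcal F\to[0,1]$ be arbitrary functions indexed by the rounds of an epoch, and let $L_J$ be their average over $J$. For each search, define $V$ as $\hat V$ was defined, with $L$ in place of $\hat L$.

**Lemma 4.1.** *Suppose that in this epoch:*

1. *the player does not stall;*
2. *in each step $U$, we have $|\hat L_U-L_U|\le\delta$ on the actions used by Hedge;*
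3. *no search returns $\bot$ when some $f\in\mathcal F$ has $V(f)\le-3\alpha$.*

*Then every $\phi:\mathcal F\to\mathcal F$ satisfies*

$$\sum_t\mathbb E_{f\sim\mu^t}\big[L^t(f)-L^t(\phi(f))\big]\le(6\alpha+2\delta)N.$$

*Proof.* Fix a level $d$ and put $h=\alpha+2\delta$. For a union $J$ of level-$d$ steps $U$, write

$$R(J,f)=\sum_{U\subset J}|U|\big(L_U(\mu_U)-L_U(f)\big).$$

Consider a call of level $d$ and depth $n$ on an interval $I$. Each of its stages $S$ is partitioned into level-$d$ runs of Hedge, and all their pools contain $f_1,\dots,f_n$. Hence

$$R(S,f_i)\le h|S|\qquad\text{for } i\le n.\tag{2}$$

Call $f$ *eligible* for this call if $L_{J_j}(f)\le L_{J_j}(f_i)-3\alpha$ for all $i\le j<n$. We claim that every eligible $f$ satisfies

$$R(I,f)\le\Big(h+3\alpha+\sum_{j\ge n}\frac1{m_j}\Big)|I|.\tag{3}$$

We use induction from the deepest calls upward. Say that $f$ *leads* at a stage if that stage is not the first and $L_{J_n}(f)\le L_{J_n}(f_i)-3\alpha$ for all $i\le n$. Let $S^\star$ be the last stage at which $f$ does not lead, and let $J$ be the union of the stages before it.

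- If $J$ is nonempty, some $i\le n$ has $L_J(f_i)<L_J(f)+3\alpha$. Then (2) gives $R(J,f)\le(h+3\alpha)|J|$.
- The stage $S^\star$ contributes at most $|I|/m_n$.
- At every later stage, $V(f)\le-3\alpha$. The search therefore succeeds, and $f$ is eligible for the recursive call. The induction hypothesis applies to that stage.

Adding these bounds proves (3).

At depth $1$ every action is eligible, and $\sum_j1/m_j\le\alpha$. Regard the epoch as the only level-$0$ step, and define $\Phi_d=\sum_U|U|\inf_fL_U(f)$, summing over level-$d$ steps. Applying (3) within each level-$(d-1)$ step gives

$$\sum_{U\text{ of level }d}|U|\,\mathbb E_{f\sim\mu_U}\big[L_U(f)-L_U(\phi(f))\big]\le(5\alpha+2\delta)N+\Phi_{d-1}-\Phi_d.$$

Average over $d=1,\dots,D$, and use $(\Phi_0-\Phi_D)/D\le\alpha N$. ∎

## 5 Self-play in GTLN-free games

Suppose now that all players run the algorithm. Only finitely many histories are possible up to any given round, so no measurability issues arise.

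Let $q^t=\bigotimes_k\mu_k^t$. For the player $k$ under discussion, set $L^t(f)=\ell_k(f,q^t_{-k})$. Let $q_J$ be the average of $q^t$ over $J$, and let $\pi_J$ be the empirical distribution of the profiles played during $J$.

**Lemma 5.1.** *Almost surely, the following holds for all $c>0$ and $s\in\mathbb N$. As $r\to\infty$,*

$$\|\pi_J-q_J\|_1\to0\qquad\text{and}\qquad\sup_{f\in\mathcal F^r}|\hat L_J(f)-L_J(f)|\to0,$$

*uniformly over the players and over the intervals $J$ in epoch $r$ with $|J|\ge cN$ and $|\mathrm{supp}\,q_J|\le s$.*

*Proof.* Let $p^t$ be the law of $a^t$ given the past. Then $\|p^t-q^t\|_1\le2KN^{-1/8}$. The vectors $\delta_{a^t}-p^t$ are martingale differences in $\ell_2$ with second moment at most $1$. By Doob's inequality, some partial sum within the epoch has norm above $N^{3/4}$ with probability at most $N^{-1/2}\le r^{-2}$. Almost surely this happens in only finitely many epochs.

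In all other epochs, the $\ell_1$ distance between $\pi_J$ and $q_J$ on $\mathrm{supp}\,q_J$ is at most

$$2\sqrt s\,N^{3/4}/|J|+2KN^{-1/8}.$$

The full distance is at most twice this. The first limit follows, and under full feedback it implies the second.

Under bandit feedback, a one-round estimate lies in $[0,2N^{1/4}]$, and its conditional mean is within $KN^{-1/8}$ of $L^t(f)$. By Azuma's inequality, its centered sum over a fixed $J$ exceeds $N^{7/8}$ in absolute value with probability at most $2\exp(-N^{1/4}/8)$. Take a union bound over intervals and over $\mathcal F^r$, and apply Borel–Cantelli. Clipping does not increase the error. ∎

The *transcript* of an epoch records the pair (player, answer) for each search in that epoch, in chronological order. Searches made before the same round are ordered by player, keeping each player's own order. Every transcript is finite.

**Lemma 5.2.** *In a GTLN-free game, on the event of Lemma 5.1, only finitely many different transcripts occur.*

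*Proof.* Fix an outcome in this event. Let $\mathcal T$ be the tree of all prefixes of transcripts that occur. Suppose that a prefix $\rho$ is followed by a search of player $k$. Then $\rho$ and $k$ determine the following data, independently of the epoch.

- They determine the arguments $f_{1:n}$, and the positions of $J_{1:n}$ as fractions of the epoch. Indeed, until a player stalls, her control flow depends only on her earlier answers.
- They determine a finite set supporting all earlier $q^t$ in the epoch. Indeed, pools contain only default actions and earlier answers.

So each $L_{J_j}$ lies in the convex hull of a fixed finite set of functions $\ell_k(\cdot,a_{-k})$, which is compact in the supremum norm. Moreover, Lemma 5.1 applies to $J_j$.

*The tree is finitely branching.* Otherwise, for some $\rho$ and $k$, the next search returns distinct actions along an infinite sequence of epochs. Pass to a subsequence along which every $L_{J_j}$ converges uniformly. Then $V$ converges uniformly to some $V_\infty$. After discarding finitely many epochs, Lemma 5.1 gives $|\hat V-V_\infty|\le\alpha/2$ on $\mathcal F^r$.

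In the first remaining epoch the search succeeds, so some listed action $g$ has $\hat V(g)\le-2\alpha$. In every later epoch of the subsequence we then have $\hat V(g)\le-\alpha$, so the answer comes no later than $g$ in the list. This leaves only finitely many answers, a contradiction.

*The tree has no infinite branch.* Along such a branch, some player $k$ would make infinitely many searches. Her answers determine a tree of calls to Refine. Each call makes finitely many searches and has finitely many children. By König's lemma there is an infinite chain of nested calls.

The level never decreases along this chain and is at most $D$. So a tail of the chain stays at one level and has depths $1,2,3,\dots$. This tail determines actions $f_1,f_2,\dots$ and relative intervals $J_1,J_2,\dots$.

Choose epochs whose transcripts follow longer and longer prefixes of the branch. Their indices tend to infinity. For each $j$, the functions $L_{J_j}$ eventually lie in a fixed compact convex hull, as above. Along a diagonal subsequence they converge uniformly to $\ell_k(\cdot,P_j)$, for finitely supported distributions $P_j$.

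Fix $i\le j<n$. In all late epochs of this subsequence, the search that returns $f_n$ guarantees

$$\hat L_{J_j}(f_n)\le\hat L_{J_j}(f_i)-\alpha.$$

By Lemma 5.1, the limit is $\ell_k(f_n,P_j)\le\ell_k(f_i,P_j)-\alpha$. This is an infinite $\alpha$-ladder, which contradicts Lemma 2.2.

By König's lemma, $\mathcal T$ is finite. ∎

**Theorem 5.3.** *Suppose all players in a GTLN-free game run the algorithm of Section 4.1. Almost surely, each player's swap regret within epoch $r$ is at most $(\epsilon+o(1))N_r$. Consequently $\limsup_T\mathrm{Swap}_k(T)/T\le\epsilon$ for all $k$.*

*Proof.* Work on the event of Lemma 5.1. By Lemma 5.2, all depths are bounded by some $n_0$, and all $q^t$ are supported on one finite set. Every interval that the algorithm tries to form occupies at least a fraction $m_{n_0}^{-(n_0+1)D}$ of its epoch. So nobody stalls in late epochs, and Lemma 5.1 gives condition 2 of Lemma 4.1 with $\delta\to0$.

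For condition 3, suppose $V(f)\le-3\alpha$ in a late epoch.

- Under full feedback, $\hat V(f)\le-5\alpha/2$, so the search succeeds.
- Under bandit feedback, note that all the functions $V$ lie in one compact set in the supremum norm. Hence a fixed finite set of actions contains an $\alpha/2$-approximate minimizer of each of them. This set is eventually listed. Some listed action then has $V\le-5\alpha/2$, and thus $\hat V\le-2\alpha$, so the search succeeds.

Lemma 4.1 now shows that, for a late epoch $I$, every swap gains at most $6\alpha+o(1)$ in expectation under $q_I$. Replacing $q_I$ by $\pi_I$ changes this by at most $\|\pi_I-q_I\|_1=o(1)$, uniformly in $\phi$. This proves the first claim.

Swap regret is subadditive over time. Epoch $r$ has $O(r^4)$ rounds and is preceded by $\Omega(r^5)$ rounds, so the second claim follows. ∎

**Remark 5.4** (Best-response oracles). Under full feedback, allow the list and pools to hold finitely supported mixed strategies. In step 1 of Search, run Hedge over the pairs $i\le j$ against best responses. After $O(\alpha^{-2}\log(n+1))$ oracle calls, the average response minimizes $\hat V$ to within $\alpha/2$. Append it to the list.

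The only change in the proof is that the ladder in Lemma 5.2 now consists of mixed strategies. Lemma 2.2 gives GTLN between these strategies and pure opposing profiles. After an index shift, (1) is preserved by exchanging the two arguments and replacing $\ell$ with $1-\ell$. A second application of Lemma 2.2 therefore gives GTLN between pure actions.

## 6 Approximate and exact consistency

### 6.1 Proof of Theorem 1.2(a)

Suppose the loss $|f(x)-y|$ contains GTLN with gap $\beta$. By Ramsey's theorem, we may pass to a subsequence on which, to within $\beta/10$,

- $y_j$ equals a constant $y$;
- $f_i(x_j)$ equals a constant $u$ for $i>j$, and a constant $u'$ for $i<j$.

Keeping only the hypotheses $f_{2i}$ and the examples $(x_{2j+1},y_{2j+1})$ removes the diagonal. Since

$$|u-u'|\ge|u'-y|-|u-y|\ge6\beta/10,$$

the class has infinitely many thresholds.

So if $\mathcal H$ does not have infinitely many thresholds, Lemma 2.2 shows that its absolute loss has no infinite ladder. A copy of GTLN in an $\mathcal H$-game would be such a ladder. Every $\mathcal H$-game is therefore GTLN-free, and Theorem 5.3 applies.

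Conversely, suppose $h(i,j)=|f_i(x_j)-y|$ satisfies (1) for some $y\in\{0,1\}$. By Ramsey's theorem, and after decreasing $\theta$ if necessary, we may assume $h(i,j)\in[\theta-\beta/2,\theta]$ for $i>j$. Consider the two-player $\mathcal H$-game with losses $h(i,j)$ and $h(j,i)$ at the profile $(f_i,f_j)$.

The two losses always add up to at least $2\theta+\beta/2$. In hindsight, a large enough index would have given either player a loss of at most $\theta$ in every round. The regrets therefore add up to at least $\beta T/2$. ∎

### 6.2 Games that take arbitrarily long to learn

Suppose $\mathrm{sfat}_\eta(\mathcal H)=\infty$. Fix a countable class $\mathcal H_0\subset\mathcal H$ that $\eta$-shatters trees of every depth, with points in a countable set $\mathcal X_0$. Let $K=1+\lceil8/\eta\rceil$.

**Lemma 6.1.** *For every $T$ there is a random $K$-player $\mathcal H$-game $\Gamma$, with action sets $\mathcal H_0$ and distinguished actions $f_k^\star$, that has the following property. Let arbitrary algorithms play $T$ rounds, each round using either $\Gamma$ or another game. Suppose the algorithms' randomness, the schedule of games, and the other games are jointly independent of $\Gamma$. Then with probability at least $1-2^{-T}$, every round that uses $\Gamma$ satisfies*

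$$\sum_{k=1}^K\big(\ell_k(a^t)-\ell_k(f_k^\star,a_{-k}^t)\big)\ge1.$$

*Proof.* Choose $B$ with $KT^2\exp(-B\eta^2/32)\le2^{-T}$. Take an $\eta$-shattered tree of depth $BT$ and divide its levels into $T$ blocks of length $B$. Give each player an independent uniform path $\sigma$, and let $f_k^\star$ realize her path.

Let $P_{k,b}$ be uniform on the examples $(x_i,(1+\sigma_i)/2)$ in block $b$ of player $k$'s path. The loss of $f$ on $P_{k,b}$ equals a term independent of $f$, minus

$$E_{k,b}(f)=\frac1B\sum_{i\in\text{block }b}\sigma_i\big(f(x_i)-s_i\big).$$

Note that $E_{k,b}(f_k^\star)\ge\eta/2$ for every $b$. Let $\mathrm{rank}_k(f)$ be the largest $b$ with $E_{k,b}(f)>\eta/4$, or $0$ if there is none. In $\Gamma$, player $k$ receives the distribution $P_{k,b}$ with

$$b=\min\Big\{T,\ 1+\max_{j\ne k}\mathrm{rank}_j(a_j)\Big\}.$$

Condition on everything except the paths. Consider a modified process in which ranks in round $t$ are computed using only the blocks $b<t$. Its feedback in round $t$ depends only on the first $t$ blocks of the paths. Hence its actions in round $t$ depend only on the first $t-1$ blocks.

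For $b\ge t$, Azuma's inequality therefore gives

$$\Pr\big[E_{k,b}(a_k^t)>\eta/4\big]\le\exp(-B\eta^2/32).$$

With probability at least $1-2^{-T}$, none of these events occurs. In that case the modified and true processes coincide, and every action played has rank less than $T$.

In a round that uses $\Gamma$, at least $K-1$ players have rank no larger than that of some opponent. Each of them receives a block beyond her own rank, and so loses at least $\eta/4$ more than $f_k^\star$. The sum is thus at least $(K-1)\eta/4-1\ge1$. ∎

### 6.3 Proof of Theorem 1.2(b)

Suppose $\mathcal H$ is online learnable. Under full feedback, the stack of calls at any one level is an $\alpha$-ladder. By Lemma 2.1, the depth is bounded in terms of $\mathcal H$ and $\alpha$ alone, whatever the opponents do. We can therefore let $\alpha=\alpha_r$ tend to zero slowly enough that no late epoch stalls.

Apply Lemma 4.1 to the observed loss functions, with $\delta=0$. The distributions $\mu^t$ have regret at most $6\alpha_rN_r$ in each late epoch. The player's realized loss differs from the loss of these distributions by a martingale with bounded increments, which is almost surely $o(T)$. These dynamics are $0$-consistent.

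Conversely, suppose $\mathrm{sfat}_\eta(\mathcal H)=\infty$ and some dynamics are $0$-consistent in all $\mathcal H$-games. We use the $K$ players of Section 6.2 and add a player $0$.

*Player 0.* The class $\mathcal H_0$ has infinitely many distinct restrictions to $\mathcal X_0$. Choose $h_1,h_2,\dots$ whose restrictions are distinct and converge pointwise to a function $g$ different from all of them. These are the actions of player $0$.

Whatever the others play, her data distribution is a fixed distribution with full support on $\{(x,g(x)):x\in\mathcal X_0\}$. The loss of $h_i$ is then positive and tends to $0$ as $i\to\infty$.

Her feedback never changes, so her sequence of actions does not depend on how we define the other losses. By consistency, she almost surely uses each fixed action with limiting frequency zero. We can thus choose increasing sequences $T_n$ and $M_n$ inductively, with $M_0=0$, so that the following holds with probability at least $1-2^{-n}$:

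> In all but a $1/(2K+2)$ fraction of the first $T_n$ rounds, player $0$ uses an index in $(M_{n-1},M_n]$.

Indeed, first take $T_n$ large enough that indices up to $M_{n-1}$ are rare. Then take $M_n$ large enough that larger indices are unlikely to appear by time $T_n$.

*The other players.* Draw independent games $\Gamma_n$ from Lemma 6.1, with horizons $T_n$. When player $0$ uses an index in $(M_{n-1},M_n]$, players $1,\dots,K$ receive their losses from $\Gamma_n$. Every realization of the $\Gamma_n$ defines a single $\mathcal H$-game.

By Borel–Cantelli, almost surely both the event above and the conclusion of Lemma 6.1 hold for all large $n$. Compare each player with her distinguished action in $\Gamma_n$. Rounds that use $\Gamma_n$ contribute at least $1$ to the total regret, and other rounds contribute at least $-K$. Hence

$$\sum_{k=1}^K\mathrm{Reg}_k(T_n)\ge\Big(1-\frac{K+1}{2K+2}\Big)T_n=\frac{T_n}2.$$

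By Fubini's theorem, there is a fixed realization of the games for which this almost surely holds for all large $n$. This contradicts $0$-consistency. ∎

### 6.4 A public bit restores vanishing regret

**Proposition 6.2.** *Suppose feedback is full and that, at a prescribed set of times of density zero, each player submits a bit and everyone learns the conjunction. Then there are dynamics with $\mathrm{Swap}_k(T)=o(T)$ almost surely, for every player in every GTLN-free game.*

*Proof.* The players keep a common counter $j$, initially $1$. For $r=1,2,\dots$, they do the following.

1. They play epoch $r$ of the algorithm with $\epsilon=1/j$.
2. Each reports whether her swap regret in that epoch was at most $2N_r/j$. If all say yes, each stores her sequence of actions from the epoch, and $j$ increases by one.
3. For $rN_r$ rounds, they repeat the most recently stored sequences cyclically. They use default actions if nothing is stored yet.

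Theorem 5.3 does not depend on the starting epoch or on the finite initial list. So $j$ almost surely does not stay fixed forever, and $j\to\infty$. The average swap regret of a complete repetition therefore tends to zero.

The rounds in item 1 and the incomplete repetitions total $O(r^5)$ through iteration $r$, while $\Omega(r^6)$ rounds precede that iteration. Subadditivity of swap regret completes the proof. ∎
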